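# Search Cannot Replace Expressivity: Exponential Lower Bounds for Weisfeiler-Leman Features in Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Trevizan, and Thiébaux (2024) ordered Weisfeiler-Leman (WL), graph neural network and description logic features by their power to distinguish planning tasks, and showed that none of them always determines the optimal heuristic. Such results leave open whether search can compensate for weak features. We show that it cannot. In one fixed STRIPS domain, we construct tasks of size $\Theta(n)$ which have no dead ends and can be solved optimally in polynomial time. Yet every search algorithm that sees their states only through WL features needs $2^{\Omega(n)}$ expansions, even if the WL dimension grows linearly with $n$. Both the dimension and the exponent are optimal up to constant factors. We also show that every separation in the expressivity hierarchy, extended to all WL dimensions, is an exponential separation in search effort, already with predicates of arity at most two.

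## 1 Introduction

Learned heuristics and policies for planning see a state through a feature generator, and the generator limits what can be learned. Chen, Trevizan, and Thiébaux (2024) compared four generators: WL features and graph neural networks (GNNs) on the instance learning graph (ILG), the Muninn architecture (Ståhlberg, Bonet, and Geffner 2022), and description logic features (DLF) (Martín and Geffner 2000). They proved that the first two are equivalent, strictly stronger than Muninn and incomparable with DLF. They concluded that each of the four confuses two tasks with different optimal costs $h^*$. Related limits of message passing appear in (Chen, Thiébaux, and Trevizan 2024; Horčík and Šír 2024), while Drexler et al. (2024) found no such confusion for 2-dimensional WL in a sample of benchmarks. The strongest result we know of is due to Khandelwal and Sheth (2026). In a fixed domain and for each $k\ge2$, they give two reachable states whose optimal costs differ by one and which are separated by WL dimension $k+1$ but not $k$.

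However, a pair of confused states need not make planning hard. Greedy best-first search (GBFS) tolerates large heuristic errors. Moreover, as Khandelwal and Sheth note, a search can tell their states apart by expanding successors. In general, actions break symmetries, so the features of later states may reveal what those of earlier states hide.

In this paper, we prove lower bounds that account for this. They hold for every search algorithm that observes states through features, including algorithms with unlimited computation and memory that learn as they search.

- **Every separation is exponential** (Thm. 4.2). Take any two generators among the four above and the higher-dimensional WL features. Either the first is subsumed by the second, or there are tasks on which the first leads GBFS straight along an optimal plan while any search with the second needs exponentially many expansions.
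- **Linear dimension does not suffice** (Thm. 4.3). There are tasks of size $\Theta(n)$, without dead ends, on which any search with WL features of dimension up to $\varepsilon n$ succeeds within $M$ expansions with probability at most $M(2/3)^n$.

Our construction uses the parity gadgets of Cai, Fürer, and Immerman (1992) and the local consistency of expanding linear systems (Ben-Sasson and Wigderson 2001; Atserias and Dawar 2019). Hiding a forced value from counting logic goes back to the multipedes of Gurevich and Shelah (1996). Similar tools give exponential bounds for myopic DPLL (Alekhnovich, Hirsch, and Itsykson 2005) and for individualisation-refinement (Neuen and Schweitzer 2018), and our search model resembles the black-box trees of Anders and Schweitzer (2020). The additional step here is to control what the features reveal in every reachable state. To do so, we split each hidden bit into two shares that are never exposed together, an idea borrowed from secret sharing and leakage-resilient cryptography (Dziembowski and Pietrzak 2008).

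## 2 Background and Notation

**Planning.** A lifted STRIPS task $\Pi=\langle\mathcal P,\mathcal O,\mathcal A,s_0,G\rangle$ has predicates, objects, action schemas, an initial state and a goal. A domain fixes $\mathcal P$ and $\mathcal A$. States are sets of facts, including the static ones, and all actions cost 1. A dead end is a reachable state $s$ with $h^*(s)=\infty$. We write $[n]=\{1,\dots,n\}$.

The graph $\mathrm{ILG}(s)$ has nodes $\mathcal O\cup s\cup G$. All objects have the same colour. A fact is coloured by its predicate and by whether it lies in $s\setminus G$, $s\cap G$ or $G\setminus s$, and an edge labelled $i$ joins it to its $i$-th argument. The *size* of a task is the number of nodes of $\mathrm{ILG}(s_0)$. The graph $\mathrm{MuG}(s)$ is built in the same way, except that each goal fact $P(\bar o)$ is treated as a separate static fact $P_g(\bar o)$.

**Feature generators.** We consider the following generators.

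- $\mathrm{WL}_1$ returns the colour histograms of edge-labelled colour refinement on the ILG. For $k\ge2$, $\mathrm{WL}_k$ returns those of the $k$-dimensional folklore WL algorithm on the ILG.
- GNN denotes message passing networks on the ILG.
- Muninn is modelled as by Chen, Trevizan, and Thiébaux (2024), namely as message passing on MuG without random node initialisation. It has the power of colour refinement on MuG.
- DLF returns nullary facts and the cardinalities of concepts and roles. These are built from the unary and binary projections of state and goal predicates by Boolean operations, $\exists R.C$, $\forall R.C$, role-value maps, inverse, composition, restriction, identity and transitive closure. Cardinalities also determine the usual emptiness and distance features.

We write $s\equiv_{\mathcal F}s'$ if $\mathcal F$ gives $s$ and $s'$ the same output for all parameters, and $\mathcal F\preceq\mathcal F'$ if $\equiv_{\mathcal F'}$ implies $\equiv_{\mathcal F}$. The *depth* of a feature is its number of iterations, layers or constructors. By Thm. 4.1 and Cor. 4.3 of Chen, Trevizan, and Thiébaux (2024), GNN and $\mathrm{WL}_1$ are equivalent and $\mathrm{Muninn}\preceq\mathrm{WL}_1$. We therefore identify GNN with $\mathrm{WL}_1$.

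**The Weisfeiler-Leman algorithms and logic.** Let $C^K$ be first-order logic with counting quantifiers and $K$ variables. The *bijective $K$-pebble game* is played on two graphs with $K$ pairs of pebbles. In each round Spoiler lifts a pair, Duplicator announces a bijection $f$ between the node sets, and Spoiler places the pair on some $w$ and $f(w)$. Duplicator wins if the pebbles always define a partial isomorphism.

We use the following standard facts (Cai, Fürer, and Immerman 1992; Hella 1996). For $k\ge2$, two graphs have the same $k$-WL histograms iff they satisfy the same $C^{k+1}$ sentences, iff Duplicator wins with $k+1$ pebbles. A win with two pebbles implies equal colour refinement histograms, and $\mathrm{WL}_k\preceq\mathrm{WL}_{k+1}$ for all $k\ge 1$. For $k\ge 2$, the histogram after $L$ iterations determines how many nodes satisfy a given $C^{k+1}$ formula of quantifier rank at most $L$. The same holds for colour refinement and *graded modal* formulas, whose quantifiers count neighbours along a given edge label.

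**Guided search.** Let $\lambda$ assign a label to each reachable state of a task. A *$\lambda$-guided search* is a randomised algorithm with unlimited time and memory. It may be designed for the task, but accesses states only as follows.

1. States are numbered in the order in which they are first generated. The algorithm starts with the number and label of $s_0$.
2. It may *expand* any generated state, and then receives the numbers and labels of all successors. The order of this list is uniformly random, drawn once and independently for each state.
3. It *succeeds* when a goal state is generated.

A search is *$\mathcal F$-guided* if $\lambda(s)$ is the $\equiv_{\mathcal F}$-class of $s$, so that it sees the features for all parameters at once. This covers GBFS, A\*, beam search, Monte Carlo tree search and policies that choose among successors, with duplicate detection and with any model over the features.

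The random order prevents the algorithm from reading object names. Since planners often use a fixed order, we also treat *name-ordered best-first search*. It detects duplicates, ranks states by a real-valued function of path cost and label, breaks ties by FIFO or LIFO, and generates successors in the lexicographic order of ground action names.

## 3 Hard Tasks for WL Features

In this section we construct the tasks and establish three properties: (1) they are easy to solve from their description, (2) WL features cannot see whether certain choices were correct, and (3) any search with this blind spot is slow. We start with the domain.

**Definition 3.1.** The domain $\mathcal D$ has a unary predicate $\mathit{on}$ and static binary predicates $\mathit{from}$, $\mathit{to}$, $\mathit{out}$, $\mathit{key}_1$, $\mathit{key}_2$, $\mathit{key}_3$. Its two schemas both require $\mathit{from}(\rho,o)$, $\mathit{to}(\rho,o')$, $\mathit{out}(\rho,o'')$, and $\mathit{key}_j(\rho,o_j)$ and $\mathit{on}(o_j)$ for $j\in[3]$. In addition,

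- *forward* requires and deletes $\mathit{on}(o)$, and adds $\mathit{on}(o')$ and $\mathit{on}(o'')$;
- *backward* requires and deletes $\mathit{on}(o')$ and $\mathit{on}(o'')$, and adds $\mathit{on}(o)$.

We call the object $\rho$ a *rule*. When its keys are on, it moves a marker from $o$ to $o'$ and switches on its *output* $o''$, or undoes this. The rules will encode a sparse linear system given by the next lemma, whose standard proof is in the appendix.

**Lemma 3.2** (Expanding triples exist). *Let $r=\lfloor2^{-32}n\rfloor\ge1$. There are 3-element sets $T_1,\dots,T_{2n}\subseteq[n]$ such that*

1. *for every $I\subseteq[2n]$ with $|I|\le r$, at least $|I|/2$ elements lie in $T_i$ for exactly one $i\in I$;*
2. *the incidence vectors of $T_{n+1},\dots,T_{2n}$ lie in the $\mathbb F_2$-span of those of $T_1,\dots,T_n$.*

**Definition 3.3.** The task $\Pi_n$ uses variables $g_i,q_i,x_i,u_i,y_i,v_i$ over $\mathbb F_2$, for $i\in[n]$. Each variable $z$ has two *value* objects $z^0,z^1$. There are also *plain* objects $*$, $p_0,\dots,p_n$, $a_1,\dots,a_{3n}$, $b_1,\dots,b_{3n}$ and $t_0,\dots,t_n$, and we put $a_0=b_0=p_n$. For each $i\in[n]$ there are the following families of rules, where "fresh" denotes a new plain object for that family.

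| family | from | to | keys | output | equation |
|---|---|---|---|---|---|
| $\mathrm{Guess}_i$ | $p_{i-1}$ | $p_i$ | $t_n$ | $g_i$ | none |
| $\mathrm{Pick}_i$ | $a_{i-1}$ | $a_i$ | none | $x_i$ | none |
| $\mathrm{Check}_i$ | $a_{n+i-1}$ | $a_{n+i}$ | $x_j$, $j\in T_i$ | fresh | $\sum_{j\in T_i}x_j=0$ |
| $\mathrm{Share}_i$ | $a_{2n+i-1}$ | $a_{2n+i}$ | $x_j$, $j\in T_{n+i}$ | $u_i$ | $u_i+\sum_{j\in T_{n+i}}x_j=0$ |
| $\mathrm{Send}_i$ | $t_i$ | $q_i$ | $a_{3n},g_i,u_i$ | fresh | $g_i+u_i+q_i=0$ |
| $\mathrm{Receive}_i$ | $q_i$ | $t_{i-1}$ | $b_{3n},v_i$ | fresh | $q_i+v_i=0$ |

The Pick, Check and Share families form *vault $A$*, with *inputs* $x_1,\dots,x_n$. *Vault $B$* is a second copy with $b,y,v$ in place of $a,x,u$.

A family has one rule for each assignment $\sigma$ to its variables that satisfies its equation. The six static facts of this rule are read from the table, with each variable $z$ replaced by $z^{\sigma(z)}$ and unused keys set to $*$. Initially $*$, $p_0$ and $t_n$ are on, and the goal is $\{\mathit{on}(t_0)\}$.

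There are $9n$ families of at most eight rules, so $\Pi_n$ has size $\Theta(n)$. It has two markers. The *walker* moves from $p_0$ to $p_n$, choosing a *guess* $g\in\mathbb F_2^n$, and may then enter and leave either vault. The *token* moves from $t_n$ to $t_0$ and tests whether $g_n,g_{n-1},\dots,g_1$ are zero, in this order. Each test needs a visit to both vaults. Inside one vault the features may reveal all of its shares, but the shares of the other vault still mask the guess.

**Lemma 3.4** ($\Pi_n$ is easy to solve from its description). *The task $\Pi_n$ has no dead ends, and $h^*(s_0)=12n^2$. An optimal plan can be computed in polynomial time under any naming of the objects.*

*Proof.* Say that a family is *behind* a marker if it lies on the route from the marker's initial position to its current one. Every reachable state satisfies three invariants.

- **(I1)** The objects that are on are $*$, one walker position, one token position, and one output of each family behind a marker. The values that are on satisfy the equations behind the walker.
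- **(I2)** If the token is not at $t_n$, then the guess is complete.
- **(I3)** If the token is at $t_i$ or $q_i^c$, then $g_j=0$ for all $j>i$. In the second case also $g_i=c$.

The schemas preserve (I1) directly. Guess rules need the token at $t_n$, and token rules need the walker at the end of a vault. This gives (I2), and shows that the guess is frozen while the token is away from $t_n$. By Lemma 3.2(2), all $u_i$ are 0 when the walker is at $a_{3n}$, and all $v_i$ are 0 when it is at $b_{3n}$. Hence $\mathrm{Send}_i$ moves the token only between $t_i$ and $q_i^{g_i}$, and $\mathrm{Receive}_i$ only between $q_i^0$ and $t_{i-1}$. This gives (I3).

Let $\gamma,\alpha,\beta,\tau$ count the outputs that are on in the Guess families, vault $A$, vault $B$ and the token families, respectively. Define
$$d=\gamma+(6n+1)\tau+(-1)^\tau(\alpha-\beta).\tag{1}$$
Walker moves change $d$ by $\pm1$. So do token moves, since a forward Send has $\tau$ even and $\alpha-\beta=3n$, and a forward Receive has $\tau$ odd and $\alpha-\beta=-3n$. Initially $d=0$. When the token arrives at $t_0$, we have $d=n+2n(6n+1)-3n=12n^2$.

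The *zero plan* always chooses the value 0, walks alternately to the ends of $A$ and $B$, and advances the token at each end. Every step increases $d$, so this plan is optimal. By (I1), each action is undone by the opposite action with the same rule, so there are no dead ends.

Finally, the families and the pairs of values can be recovered by following the static facts from the two markers. Calling the members of each pair 0 and 1 arbitrarily turns the equations into a solvable affine system. Any solution, found by Gaussian elimination, can replace the zeros in the zero plan. ∎

For a reachable state $s$ and $e\in\mathbb F_2^n$, let $s^e$ result from replacing each $\mathit{on}(g_i^c)$ in $s$ by $\mathit{on}(g_i^{c+e_i})$. Call $e$ *admissible* for $s$ if $e_i=0$ whenever the token is at a value of $q_i$. We next show that admissible changes are invisible. The idea is to push the change into a vault that the walker is not in, where it is locally consistent.

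**Lemma 3.5** (WL features do not see the guess). *Let $e$ be admissible for a reachable state $s$, and let $K\le r/12$. Then Duplicator wins the bijective $K$-pebble game on $\mathrm{ILG}(s)$ and $\mathrm{ILG}(s^e)$.*

*Proof.* [Translations] An assignment $\varphi$ translates the value $z^c$ to $z^{c+\varphi(z)}$, and the rule $\sigma$ of a family to $\sigma+\varphi$. It fixes plain objects and acts on facts through their arguments. The equations are homogeneous, so $\varphi$ permutes the rules of every family whose equation it satisfies.

By (I1), some vault has none of its values on. Choose such a vault and let $Z$ be its set of inputs. Define $\varphi_0$ on the variables outside $Z$ as follows, with value 0 where none is given:

- if the vault is $A$, let $\varphi_0(g_i)=\varphi_0(u_i)=e_i$;
- if the vault is $B$, let $\varphi_0(g_i)=\varphi_0(q_i)=\varphi_0(v_i)=e_i$.

Then $\varphi_0$ satisfies all equations outside the chosen vault. Since $e$ is admissible, it translates the $\mathit{on}$ facts of $s$ to those of $s^e$. Substituting $\varphi_0$ into the equations of the chosen vault leaves a possibly unsolvable system $\Sigma$ of $2n$ equations over $Z$, whose left-hand sides are given by $T_1,\dots,T_{2n}$.

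[Safe assignments] Call a partial assignment $\eta$ to $Z$ *safe* if it is consistent with every set of at most $r$ equations of $\Sigma$. Restrictions of safe assignments are safe.

Suppose $\eta$ is not safe, and let $I$ be an inclusion-minimal set of at most $r$ equations inconsistent with it. A variable that occurs in exactly one equation of $I$ must lie in $\operatorname{dom}\eta$. Otherwise we could satisfy the other equations and then use this variable to satisfy the last one. Lemma 3.2(1) therefore gives $|I|\le2|\operatorname{dom}\eta|$. In particular, the empty assignment is safe.

Now let $\eta$ be safe with $|\operatorname{dom}\eta|+1\le r/4$, and let $z\in Z\setminus\operatorname{dom}\eta$. If neither extension of $\eta$ to $z$ were safe, each would be inconsistent with a set of at most $r/2$ equations. The union of these two sets would contradict the safety of $\eta$. Thus $\eta$ has a safe extension to $z$.

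[Strategy] Partition the nodes of each ILG into blocks. The two values of a variable form a block, the rules of a family together with their static facts form a block, and every other node is a block by itself. The *support* of a block is the set of variables of $Z$ occurring in it, and has size at most 3.

Duplicator maintains a safe $\eta$ on the union of the supports of the pebbled blocks, such that every pebbled node is matched with its translate under $\varphi_0\cup\eta$. When a pair is lifted, she restricts $\eta$ accordingly. For each block separately, she then chooses a safe extension $\eta'$ of $\eta$ to the block's support, which is possible as $3K\le r/4$. She maps that block by $\varphi_0\cup\eta'$.

A safe assignment satisfies each equation of $\Sigma$ whose variables it assigns. Hence each block is mapped bijectively onto the corresponding block of $\mathrm{ILG}(s^e)$, and these maps form a bijection of the node sets. After Spoiler's move she keeps the extension for the block he chose. All pebbled nodes are now translated by a single assignment. Such a translation is injective, preserves colours and commutes with taking the $i$-th argument of a fact, so the pebbles define a partial isomorphism. ∎

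Call a labelling $\lambda$ of $\Pi_n$ *blind* if $\lambda(s)=\lambda(s^e)$ whenever both states are reachable and $e$ is admissible for $s$. With a blind labelling, a search can discover only the last wrong bit of a guess. Correcting that bit means guessing all later bits again, and this costs a constant factor per bit.

**Lemma 3.6** (Blind labellings force exponential search). *Let $\lambda$ be blind.*

*(a) Every $\lambda$-guided search succeeds within $M$ expansions with probability at most $M(2/3)^n$. Its expected number of expansions until success is thus at least $\frac12(3/2)^n$.*

*(b) For every name-ordered best-first search using $\lambda$, there is a naming of the objects under which it expands at least $2^n$ states.*

*Proof.* [State space] The reachable states with the token at $t_n$ and the walker at some $p_i$ form a complete binary tree of depth $n$, the *guess tree*. Its states of equal depth have equal labels. Let the *region* $R_g$ consist of the reachable states with complete guess $g$. It contains one leaf of the tree, and is joined to the other states only by the transitions between this leaf and its parent. By (I3), all goal states lie in $R_0$.

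Let $\ell(g)=\max\{i:g_i=1\}$, with $\ell(0)=0$. Suppose $\ell(g)=\ell(g')=\ell\ge1$, and put $e=g+g'$, so that $e_i=0$ for $i\ge\ell$. By (I3), in both regions the token is always at some $t_i$ or $q_i^c$ with $i\ge\ell$. Thus $e$ is admissible throughout, and no transition inside these regions reads a guess bit below $\ell$. It follows that $s\mapsto s^e$ is an isomorphism from $R_g$ to $R_{g'}$ which preserves transitions, labels and the leaf.

[Reduction to a query game] Address the nodes of the guess tree by recording, at each step from the root, whether the child listed first or second is taken. For an inner address $\nu$, let $\kappa_\nu$ be the bit guessed by its first child. These bits are independent fair coins. In the *query game*, a player who does not know the coins names leaf addresses. For each she is told $\ell(g)$, where $g$ is the guess at that leaf, and she wins on receiving the answer 0.

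The player can simulate any $\lambda$-guided search. She answers expansions of inner nodes herself, placing the parent at a random position in the list, as their labels depend only on depth. When a leaf is first expanded, she queries it. If the answer is $\ell\ge1$, she attaches a new copy of the labelled region belonging to $\ell$, with new random successor orders. By the isomorphisms above, the simulated run has the correct distribution until the leaf of $R_0$ is expanded, and this must happen before the search succeeds. It therefore suffices to bound the winning probability of a player making at most $M$ queries. We may assume that she is deterministic.

[(a)] Call a node *solved* once the player has queried the leaf reached from it by guessing only zeros. Let $N_i$ be the final number of solved nodes at depth $i$. Then $N_n\le M$, and $N_0=1$ iff she wins.

Fix an inner address $\nu$. Let $X_\nu$ be the event that some child of $\nu$ is solved. Let $Y_\nu\subseteq X_\nu$ be the event that the child solved first is the one that guesses 1. The answer to a query depends on $\kappa_\nu$ only if the queried leaf is reached from a child of $\nu$ by guessing only zeros. Whether a leaf has this property does not depend on $\kappa_\nu$. So flipping $\kappa_\nu$ leaves the run unchanged up to and including the choice of the first such query, and exchanges $Y_\nu$ with $X_\nu\setminus Y_\nu$. As $\nu$ is solved iff its child guessing 0 is solved,
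$$\Pr[Y_\nu]=\tfrac12\Pr[X_\nu]\ge\tfrac12\Pr[\nu\text{ is solved}].$$
The expected number of solved children of $\nu$ is at least $\Pr[\nu\text{ is solved}]+\Pr[Y_\nu]$. Summing over depth $i-1$ gives $\mathbb E[N_i]\ge\frac32\mathbb E[N_{i-1}]$. Hence $M\ge(3/2)^n\Pr[\text{win}]$. The bound on the expectation follows by summing $\max\{0,1-M(2/3)^n\}$ over $M\ge0$.

[(b)] For $e\in\mathbb F_2^n$, exchange the names of $g_i^0$ and $g_i^1$, and of the two rules of $\mathrm{Guess}_i$, whenever $e_i=1$. The guess tree with its action names and priorities is the same for every $e$, but the leaf leading to the goal is now the one named $e$.

A tree state enters the open list only when its parent is expanded. When it is selected, it is in particular the best open tree state. By induction, the expanded tree states form a prefix of the sequence obtained by running the search on the tree alone, and that sequence does not depend on $e$. Choosing $e$ to be its last leaf forces all $2^n$ leaves to be expanded. ∎

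## 4 Theoretical Results

In this section, we determine how the feature generators compare as guides for search, and then show that all of them fail on the tasks $\Pi_n$. Fig. 1 summarises the comparison.

$$\begin{array}{ccccccccc}\mathrm{Muninn}&\longrightarrow&\mathrm{GNN}=\mathrm{WL}_1&\longrightarrow&\mathrm{WL}_2&\longrightarrow&\mathrm{WL}_3&\longrightarrow&\cdots\\&&&&\uparrow\\&&&&\mathrm{DLF}\end{array}$$

*Figure 1: Arrows denote $\preceq$. If there is no directed path from $\mathcal F'$ to $\mathcal F$, then $\mathcal F'$ guides search exponentially better than $\mathcal F$ on some family of tasks.*

We begin with the one arrow not covered in Sec. 2. It adapts the three-variable translation of description logics (Borgida 1996) to the ILG.

**Proposition 4.1** ($\mathrm{WL}_2$ subsumes DLF). *We have $\mathrm{DLF}\preceq\mathrm{WL}_2$.*

*Proof.* Consider two states whose ILGs are $C^3$-equivalent. On these two finite states, every transitive closure can be replaced by a finite union of compositions. The projection of a predicate to positions $i,j$ holds for $(x,y)$ iff some fact node $z$ of a suitable colour has an $i$-edge to $x$ and a $j$-edge to $y$. Unary projections and nullary facts are similar. Each remaining constructor has at most two free variables and quantifies over at most one more object. By reusing variables, every concept and role is therefore defined on both ILGs by one three-variable formula.

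A $C^3$ sentence can state the cardinality of such a concept. For a role, it can state how many objects have exactly $j$ successors, for any $j$. Hence all cardinalities agree. ∎

Our next theorem shows that every missing path in Fig. 1 has an exponential cost. The idea is to mark the values 0 and 1 in $\Pi_n$ with small tags that one generator can tell apart and the other cannot. The theorem strengthens the separations in Thm. 4.2, Cor. 4.3 and Thm. 4.4 of Chen, Trevizan, and Thiébaux (2024), and does so without the ternary predicates used in the last of these.

**Theorem 4.2** (Every separation in the hierarchy is exponential). *There is a domain $\mathcal D^+$ with predicates of arity at most two such that the following holds for any generators $\mathcal F,\mathcal F'$ in Fig. 1.*

1. *If there is a directed path from $\mathcal F'$ to $\mathcal F$, then every $\mathcal F'$-guided search can be simulated by an $\mathcal F$-guided search with the same expansions.*
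2. *Otherwise, for all large $n$ there is a task of $\mathcal D^+$ of size $\Theta(n)$ without dead ends on which*
   - *GBFS, with a heuristic computed from $\mathcal F'$ features of depth independent of $n$, expands only the $O(n^2)$ states of one optimal plan, while*
   - *every $\mathcal F$-guided search needs at least $\frac12(3/2)^n$ expansions in expectation.*

*Proof.* Part 1 holds because the $\equiv_{\mathcal F}$-class of a state determines its $\equiv_{\mathcal F'}$-class. We prove part 2.

[Tagged tasks] The domain $\mathcal D^+$ extends $\mathcal D$ by four unary *type* predicates, a unary predicate $\mathit{last}$, and binary predicates $E,Q,W$. It has one more schema, *finish*, which requires $\mathit{on}(t)$, $\mathit{last}(t)$ and $W(o,o')$, and adds $Q(o,o')$.

A *tag* is a finite set of objects with a root and with initial facts over $E,Q,W$. It has either no goal facts, or the goal $Q(o,o')$ for each of its facts $W(o,o')$. Given tags $H_0,H_1$, we extend $\Pi_n$ in three ways:

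- add the fact $\mathit{last}(t_0)$;
- give each output object a type saying which of $\gamma,\alpha,\beta,\tau$ counts it;
- for each value $z^c$, add a new copy of $H_c$ whose root is $z^c$.

For fixed tags, this task has size $\Theta(n)$ and no dead ends. We write $s[H_0,H_1]$ for a reachable state $s$ of $\Pi_n$ extended in the same way. We claim that it suffices to find tags with two properties.

- **(T1)** Some fixed formula or concept $\psi$ that $\mathcal F'$ can evaluate holds at the roots of copies of $H_1$, and fails at the roots of copies of $H_0$ and at plain objects. If the tags have goal facts, this remains true after finish actions, and $\mathcal F'$ can count the unachieved $Q$ goals.
- **(T2)** $s[H_0,H_1]\equiv_{\mathcal F}s[H_0,H_0]$ for every reachable $s$.

[Upper bound from (T1)] Let $w$ count the objects that are on and satisfy $\psi$, and let $m$ count the unachieved $Q$ goals. Features of constant depth determine $w$ and $m$. Through the types, they also determine $n$ and the quantity $d$ in Eq. (1). Put
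$$h=\max\{0,\,12n^2-d\}+2w+m.$$
Each step of the zero plan decreases $h$ by 1. Any alternative to such a step either decreases $d$, or increases $d$ by 1 while switching on a value 1. In both cases it increases $h$. GBFS therefore follows the zero plan. If $m>0$ at its end, each finish action that adds a fact decreases $h$ by 1, and no other action decreases $h$. The resulting plan uses $12n^2$ marker moves and one finish action per initially unachieved $Q$ goal, so it is optimal.

[Lower bound from (T2)] Lemma 3.5 also holds for $s[H_0,H_0]$ and $s^e[H_0,H_0]$. Indeed, put the type facts and the two tags of a variable into its block, and let translations carry each tag along with its root. The rest of the proof is unchanged. Since $\mathcal F\preceq\mathrm{WL}_k$ for some fixed $k\ge2$, for large $n$, reachable $s,s^e$ and admissible $e$ we get
$$s[H_0,H_1]\equiv_{\mathcal F}s[H_0,H_0]\equiv_{\mathcal F}s^e[H_0,H_0]\equiv_{\mathcal F}s^e[H_0,H_1].$$
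So labelling $s$ by the class of $s[H_0,H_1]$ is blind. Until a state containing $\mathit{on}(t_0)$ is generated, finish is inapplicable, and a search of the tagged task is a search of $\Pi_n$ with this labelling. Lemma 3.6(a) gives the bound.

It remains to construct tags. In three of the four cases below, we prove (T2) by a strategy for Duplicator on the graphs of $H_0$ and $H_1$ whose bijections always match the roots. This suffices, since tags meet the rest of the graph only in their roots. She plays a separate game in each copy that differs and uses the identity elsewhere.

[$\mathcal F'=\mathrm{DLF}$, $\mathcal F=\mathrm{WL}_1$] We adapt an example of Chen, Trevizan, and Thiébaux (2024). Both tags have a root $o$ and the facts $E(o,o_1)$, $E(o,o_2)$, $Q(o_1,o_3)$, $Q(o_2,o_4)$. In addition, $H_0$ has $W(o_1,o_3)$ and $W(o_2,o_4)$, while $H_1$ has $W(o_1,o_4)$ and $W(o_2,o_3)$. The concept $\exists E.\neg(Q=W)$ gives (T1).

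Partition each ILG into $\{o\}$, $\{o_1,o_2\}$, $\{o_3,o_4\}$ and one class of facts per predicate. Corresponding classes have equal sizes, and there are no parallel edges. The number of neighbours that a node has in a given class along a given label depends only on the node's own class, and is the same in both graphs. With one pair of pebbles on the board, Duplicator can thus choose a class-preserving bijection that matches this pair and its labelled neighbourhoods. She wins with two pebbles, which gives (T2).

[$\mathcal F'=\mathrm{WL}_1$, $\mathcal F=\mathrm{Muninn}$] Take the same tags, now with goal facts. Only in $H_1$ does the root have an $E$-successor that is the first argument of a true $Q$ fact outside the goal. This is a graded modal property of the ILG which finish does not affect, and unachieved $Q$ goals have their own colour. So (T1) holds. In MuG the $Q_g$ facts form one more class of the partition above, and the same strategy gives (T2).

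[$\mathcal F'=\mathrm{Muninn}$, $\mathcal F=\mathrm{DLF}$] Let $H(j_1,j_2,j_3)$ be the $E$-tree whose root has three children, with $j_1$, $j_2$ and $j_3$ leaves below them. Take $H_0=H(3,7,8)$ and $H_1=H(4,5,9)$. The graded modal property of having a child with exactly nine children gives (T1).

For (T2), let the sizes $j_1,j_2,j_3\ge3$ vary in one copy and fix the rest of the state. Group the leaves of this copy by their parent, and let every other object be a group by itself. For any two choices of sizes, Duplicator wins the ordinary three-pebble game, without counting, on the objects: she answers in the same group and respects equalities. As in Prop. 4.1, each role is defined on both states by one three-variable formula without counting. So whether a pair of objects lies in a role depends only on their groups and on whether they are equal, and not on the sizes. The same holds for concepts.

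Every cardinality is therefore a polynomial of degree at most 2 in $j_1,j_2,j_3$. It is symmetric, because permuting the sizes gives an isomorphic state. Hence it depends only on $j_1+j_2+j_3$ and $j_1^2+j_2^2+j_3^2$, which are 18 and 122 for both tags. Replacing one copy at a time gives (T2).

[$\mathcal F'=\mathrm{WL}_{k+1}$, $\mathcal F=\mathrm{WL}_k$, $k\ge1$] We use the Cai-Fürer-Immerman construction on a complete graph, as do Khandelwal and Sheth (2026). Let the graph have vertex set $[J]$, where $J=k+2$. The tag $H_c$ has a root $o$, an object $i$ with $E(o,i)$ for each vertex, and objects $f^0,f^1$ for each edge $f$. It also has an object $(i,\sigma)$ for each assignment $\sigma$ of bits to the edges at $i$ whose sum is $c$ if $i=1$, and 0 otherwise. This object occurs in the facts $Q(i,(i,\sigma))$ and $W((i,\sigma),f^{\sigma(f)})$ for the edges $f$ at $i$.

Call two objects *compatible* if they share a $W$-successor but no $Q$-predecessor. This is expressible on the ILG with three variables. A set of $J$ pairwise compatible objects amounts to an assignment to all edges with the prescribed sum at each vertex. Adding these sums shows that such a set exists iff $c=0$. Reusing variables, a $C^J$ formula says that a node has an $E$-successor but reaches no member of such a set by an $E$ fact followed by a $Q$ fact. This gives (T1).

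For (T2), give the *home* $i$ to the objects $i$ and $(i,\sigma)$, to the facts containing them, and to $f^0,f^1$ if $i$ is the smaller endpoint of $f$. An assignment $\varphi$ to the edges translates nodes as in Lemma 3.5, and fixes the root. Say that $\varphi$ has *defect* $j$ if, for each vertex $i\ne j$, its sum over the edges at $i$ is 1 for $i=1$ and 0 otherwise. It then maps each home other than $j$ in $H_0$ bijectively onto the same home in $H_1$.

With $J-1$ pebbles, Duplicator keeps all pairs matched by one $\varphi$ whose defect $j$ is an unpebbled home. She starts with $\varphi=0$ and $j=1$. After a pair is lifted, at most $J-2$ homes are pebbled, so some $j'\ne j$ is also unpebbled. Flipping $\varphi$ on the edge $jj'$ gives $\varphi'$, which has defect $j'$ because the sums at all vertices add up to zero. It agrees with $\varphi$ on the pebbled nodes. She maps home $j$ by $\varphi'$ and all other nodes by $\varphi$. She continues with $(\varphi',j')$ if Spoiler plays in home $j$, and with $(\varphi,j)$ otherwise. Thus she wins with $J-1=k+1$ pebbles.

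[Remaining pairs] Every other pair without a path arises from one of these four by moving $\mathcal F'$ along arrows or $\mathcal F$ against them. The latter preserves (T2). The former preserves (T1) and constant depth: the test used for Muninn is also graded modal on the ILG, and the tests of the first three cases are fixed $C^3$ formulas. ∎

Our final theorem removes the tags and lets the dimension grow with the task. It strengthens Cor. 4.5 of Chen, Trevizan, and Thiébaux (2024) and the lower bound of Khandelwal and Sheth (2026).

**Theorem 4.3** (WL features of up to linear dimension cannot guide any search). *Let $\varepsilon=2^{-37}$, $2\le k\le\varepsilon n$ and $\mathcal F\preceq\mathrm{WL}_k$. In particular, $\mathcal F$ may be $\mathrm{WL}_1$, GNN, Muninn, DLF or their combination. The task $\Pi_n$ of the domain $\mathcal D$ has size $\Theta(n)$, has no dead ends and can be solved optimally in polynomial time. Nevertheless:*

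1. *Every $\mathcal F$-guided search succeeds within $M$ expansions with probability at most $M(2/3)^n$.*
2. *Every name-ordered best-first search using $\mathcal F$ features expands at least $2^n$ states under some naming of the objects.*
3. *There are reachable states $s\equiv_{\mathcal F}s'$ with $h^*(s)\le9n+2$ and $12n^2\le h^*(s')<\infty$.*

*Proof.* The properties of $\Pi_n$ are given by Def. 3.3 and Lemma 3.4. We have $r\ge32k\ge12(k+1)$, so by Lemma 3.5 the labelling by $\equiv_{\mathcal F}$-classes is blind. Parts 1 and 2 follow from Lemma 3.6.

For part 3, let $s$ be the state of the zero plan with the token at $t_1$ and the walker at $p_n$. The rest of that plan has $3n+1+6n+1=9n+2$ steps. Let $s'=s^e$ for $e=(1,0,\dots,0)$. This state is reachable because $g_1$ has not yet been tested, and $s'\equiv_{\mathcal F}s$ because $e$ is admissible. By (I3), any plan from $s'$ must change $g_1$, and by (I1) and (I2) it must then pass through $s_0$. Hence $h^*(s')\ge12n^2$. ∎

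The dimension and the exponent in Thm. 4.3 are optimal for $\mathcal D$ up to constant factors. Only one unary predicate changes, so a task of size $N$ has at most $2^N$ reachable states, and exhaustive search needs at most $2^N$ expansions. Its ILGs have at most $2N$ nodes, so $\mathrm{WL}_{2N}$ identifies them up to isomorphism and determines $h^*$.

## 5 Conclusion

We showed that the expressivity hierarchy of feature generators for planning is also a hierarchy of search effort, in which every separation is exponential. We also gave a fixed domain with reversible actions in which WL features of up to linear dimension leave every guided search with an exponential number of expansions. The bounds are unconditional, and do not depend on the model trained on the features or on the amount of training data.

The tasks are synthetic, and we made no attempt to optimise $\varepsilon$. The results do not cover methods that read object identities, such as random node initialisation, or planners that reason directly about the task description. It remains open whether similar bounds hold in standard benchmark domains, and whether Thm. 4.3(1) can be obtained with plans of linear length.

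## Appendix: Proof of Lemma 3.2

Choose the $2n$ triples independently and uniformly. Let $1\le m\le r$ and $t=\lfloor7m/4\rfloor$. The probability that some $m$ of the triples lie inside a set of $t$ elements is at most
$$\binom{2n}{m}\binom nt\Big(\frac tn\Big)^{3m}\le\Big(\frac{2\mathrm en}{m}\Big)^m\mathrm e^{7m/4}\Big(\frac{7m}{4n}\Big)^{5m/4}\le\Big(64\Big(\frac mn\Big)^{1/4}\Big)^m\le4^{-m}.$$
These bounds sum to less than 1. So for some choice, any $m$ triples with $1\le m\le r$ have a union $U$ with $|U|>7m/4$. If $j$ elements of $U$ lie in exactly one of these triples, then $3m\ge j+2(|U|-j)$, and hence $j>m/2$. This is property 1.

The incidence vectors span a space of dimension at most $n$. Reordering the triples so that the first $n$ contain a basis of this space gives property 2 and preserves property 1. ∎
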